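# Optimal Error Bounds for Small-Block Semidefinite Approximations of the Largest Eigenvalue and Singular Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the largest eigenvalue of an $n\times n$ real symmetric matrix have multiplicity $d$ and gap $g$. For perturbations of spectral norm at most $\varepsilon\le g/4$, the second-order approximation of Lu and Pong has error $O(\varepsilon^3/g^2)$, and it is the value of a semidefinite program with blocks of order $d+1$. We determine how far other such programs can improve on it.

Suppose that $N$ eigenvalues lie $(1+o(1))g$ below the largest one, that $\varepsilon/g\to0$, and that $N\varepsilon^2/(g^2k\log^2n)\to\infty$. Then the least error attainable with polynomially many blocks of order $k\ge d+1$ is $(\frac14+o(1))\varepsilon^3/g^2$. The same holds for the largest singular value. For an arbitrary spectrum and $2d+2\le k\le n$, we find the least error attainable with $n^2$ blocks, up to a constant factor in the error and a factor $O(\log^3n)$ in $k$.

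**Key words.** Error bound, second-order approximation, convex model, semidefinite representation, lower bound

## 1 Introduction

Many methods for minimizing the largest eigenvalue replace it, near the current matrix $X$, by a convex model that is cheaper to optimize (see, for example, [10, 17]). Such models are built from the directional derivatives computed by Hiriart-Urruty and Ye [11] and by Torki [20]. Lu and Pong [16] gave error bounds that are uniform in the direction and independent of the dimension.

To state their bound, let $\lambda_1(X)$ have multiplicity $d<n$, let the columns of $U$ be an orthonormal basis of its eigenspace, and put
$$g_j=\lambda_1(X)-\lambda_{d+j}(X),\qquad g=g_1,\qquad Q=(\lambda_1(X)I-X)^\dagger .$$
For the largest eigenvalue, [16, Theorem 2] says that
$$\big|\lambda_1(X+\Delta)-\lambda_1(X)-\lambda_1\big(U^T(\Delta+\Delta Q\Delta)U\big)\big|\le\frac{48}{g^2}\|\Delta\|^3+\frac{128}{g^3}\|\Delta\|^4 \tag{1}$$
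whenever $\|\Delta\|<g/4$.

The approximation in (1) is convex in $\Delta$. By Schur complements, it is described by $n-d+1$ linear matrix inequalities of order at most $d+1$. For a simple eigenvalue these are second-order cone constraints. Higher-order expansions with dimension-free remainders are classical [12, Chapter II]. It is therefore natural to ask whether the error in (1) can be reduced without giving up the small blocks.

Call $f$ a **$(k,K)$-model** if
$$f(\Delta)=\inf\{t:\ M_j(\Delta,t,\xi)\succeq0\ \ (j=1,\dots,K)\ \text{ for some }\xi\}, \tag{2}$$
where the $M_j$ are affine functions whose values are symmetric matrices of order at most $k$. Any number of auxiliary variables $\xi$ and linear equations is allowed. Second-order cone programs of total size $K$ are $(2,K)$-models [3]. For $0<\varepsilon\le g/4$, define
$$e(k,K)=\inf_f\ \sup_{\|\Delta\|\le\varepsilon}|\lambda_1(X+\Delta)-\lambda_1(X)-f(\Delta)|,$$
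where $f$ ranges over all $(k,K)$-models. The coefficients of the model may depend on $X$ and $\varepsilon$ in any way. Finally, put
$$\Phi(n,k,K)=L(L+k\log n),\qquad L=\log(nkK).$$
This is $O(k\log^2n)$ when $k\le n$ and $K$ is polynomial in $n$.

We prove three results.

1. If $0<\eta<1$ and $N\varepsilon^2/g_N^2$ exceeds an absolute constant times $\eta^{-3}\Phi(n,k,K)$, then (Theorem 1)
$$e(k,K)\ge(1-\eta)\frac{\varepsilon^3}{4(g_N+\varepsilon)^2}.$$

2. For every $X$, an explicit model gives (Theorem 2)
$$e(d+1,n+1)\le\frac{\varepsilon^3}{4(g-2\varepsilon)^2}.$$

3. Blocks of order $d+1+\lceil36\varepsilon^2\|Q\|_F^2\rceil$ reproduce the eigenvalue exactly on the whole ball $\|\Delta\|\le\varepsilon$ (Theorem 3). For every spectrum, a truncated form of this model matches the lower bound up to a constant factor in the error and a factor $O(\log^3n)$ in $k$, provided that $K=n^2$ and $2d+2\le k\le n$ (Corollary 3).

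Thus the cubic order in (1) is optimal among dimension-free bounds for such models, and the best leading constant is $1/4$. For example, take $X=\mathrm{Diag}(1,0,\dots,0)$ and $\varepsilon=n^{-1/4}$. A second-order cone program of size $O(n)$ has error $(\frac14+o(1))\varepsilon^3$, and none of size $\exp(o(n^{1/4}))$ has a smaller leading constant. The lower bound concerns a single program (2) that must serve the whole ball. It does not apply to nonconvex formulas, or to blocks chosen after $\Delta$ is known.

The closest earlier work concerns the entire semidefinite cone. Fawzi [7] and Averkov [2] showed that it has no exact description with smaller blocks. Fawzi [8] and Song and Parrilo [19] bounded the size of approximate descriptions. These theorems do not bound $e(k,K)$ directly, because a model need only be accurate near one matrix, where it can even be exact. A qualitative relative of this local exactness is Scheiderer's representation of smooth hyperbolicity cones by second-order cones [18]. We know of no earlier lower bound on the error of local models.

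The main step is a convexity argument. It shows that a model which beats the constant $1/4$ on a ball of radius $\varepsilon$ must control the spectral norm at the much larger scale $g$. A section of its epigraph then approximates the spectral norm ball within a factor $O(g/\varepsilon)$.

To rule this out, we follow the approach of [8, 19], which in turn draws on [13]. The bound [19, Theorem 3] corresponds to $L^2(L+k)$ in place of $\Phi$. We save a factor $L$ for blocks of bounded order by testing against a signed weight with a quadratic term, in the spirit of the pseudo-densities of [5]. The upper bounds use the classical method of intermediate problems [22] and cones of small factor width [1, 4].

Section 2 collects notation and three lemmas. Section 3 proves the lower and upper bounds for the largest eigenvalue, and Section 4 transfers them to the largest singular value.

## 2 Notation and technical preliminaries

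We write $\mathcal S^n$ for the real symmetric matrices of order $n$ and $\mathcal B_n$ for the unit ball of the spectral norm in $\mathcal S^n$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The letter $c$ denotes an absolute constant that may change from line to line.

A set is *$(k,K)$-representable* if it is a projection of the solution set of $K$ linear matrix inequalities of order at most $k$ and any number of linear equations. The first lemma is one direction of the factorization theorem of [9].

**Lemma 1.** *Let $P\ne\emptyset$ be $(k,K)$-representable, and let $\{\psi_\omega\}$ be a family of affine functions that are nonnegative on $P$. There are positive semidefinite matrices $A_j(\omega)$ and $B_j(Z)$ of order at most $k$ such that*
$$\psi_\omega(Z)=\sum_{j=0}^K\langle A_j(\omega),B_j(Z)\rangle\qquad\text{for all }\omega\text{ and all }Z\in P.$$

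*Proof.* Restrict the variables to the affine hull of the solution set, and choose a point in the relative interior of that set. The range of the $j$th block at this point contains its range at every other point. After compressing each block to this range, the system is strictly feasible.

Conic duality [3] now expresses $\psi_\omega$ as a nonnegative constant plus a sum of inner products of the blocks with positive semidefinite matrices. Treat the constant as a block of order one. Let $B_j(Z)$ be the blocks at any solution that projects to $Z$. ∎

A *sign vector* is a uniformly distributed element of $\{-1,1\}^m$. We use two standard facts, in which $\xi,\xi'$ are independent sign vectors and $\ell\ge2$. If $\nu$ is a seminorm with $\nu(\cdot)\le b\|\cdot\|$, then [15, Theorem 4.7]
$$\|\nu(\xi)\|_{L_\ell}\le c\big(\mathbb E\nu(\xi)+b\sqrt\ell\big). \tag{3}$$
For every real square matrix $(a_{ij})$, decoupling [21, Section 6.1] gives
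$$\Big\|\sum_{i\ne j}a_{ij}\xi_i\xi_j\Big\|_{L_\ell}\le4\Big\|\sum_{i,j}a_{ij}\xi_i\xi'_j\Big\|_{L_\ell}. \tag{4}$$
The next lemma is a weak form, for signs, of Latała's moment estimates [14].

**Lemma 2.** *Let $T$ be an $s$-linear form on $\mathbb R^m$, where $1\le s\le4$. Let $\|T\|_F$ be the Euclidean norm of its coefficients and $\|T\|_{\rm inj}$ its maximum on unit vectors. For independent sign vectors and $\ell\ge2$,*
$$\|T(\xi_1,\dots,\xi_s)\|_{L_\ell}\le c\big(\ell^{(s-1)/2}\|T\|_F+\ell^{s/2}\|T\|_{\rm inj}\big).$$

*Proof.* The case $s=1$ follows from (3). For $s>1$, condition on $\xi_s$ and apply the case $s-1$ to $T'=T(\cdot,\dots,\cdot,\xi_s)$.

Both $\|T'\|_F$ and $\|T'\|_{\rm inj}$ are seminorms of $\xi_s$ with expectation at most $\|T\|_F$. Their Lipschitz constants are at most $\|T\|_F$ and $\|T\|_{\rm inj}$, respectively. By (3), their $L_\ell$ norms are at most $c\sqrt\ell\|T\|_F$ and $c(\|T\|_F+\sqrt\ell\|T\|_{\rm inj})$. The claim follows. ∎

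From now on, $\mathbb E$ denotes expectation over two independent sign vectors $x,y$. For $G\in\mathbb R^{m\times m}$ and $\sigma>0$, define the signed weight
$$W_G(x,y)=1+\sigma x^TGy+\sigma^2\big[(x^TGy)^2-\|G^Tx\|^2-\|Gy\|^2+\|G\|_F^2\big].$$
The bracket has mean zero and is even in $x$. Hence
$$\mathbb EW_G=1,\qquad \mathbb E[W_G\,x^TGy]=\sigma\|G\|_F^2. \tag{5}$$

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\ell\ge2$, $p\ge1$ and $\sigma^{-2}=c_0\ell(\ell+p)$. Let $\alpha(x,y)$ satisfy $0\le\alpha\le e^\ell$ and $\mathbb E\alpha=1$. If $G$ has independent standard normal entries, then $\mathbb E[\alpha W_G]\ge\frac12$ with probability at least $1-e^{-p}$.*

*Proof.* Hölder's inequality gives
$$\mathbb E[\alpha|\psi|]\le e\|\psi\|_{L_\ell} \tag{6}$$
for every function $\psi$. Identify $\mathbb R^{m\times m}$ with $\mathbb R^m\otimes\mathbb R^m$, and put
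$$\mu=\mathbb E[\alpha\,x\otimes y],\qquad H=\mathbb E\big[\alpha\,(xx^T-I)\otimes(yy^T-I)\big],\qquad R=H-\mu\mu^T.$$
Then
$$\mathbb E[\alpha W_G]=1+\sigma\langle\mu,G\rangle+\sigma^2\langle\mu,G\rangle^2+\sigma^2\langle G,RG\rangle\ge\tfrac34+\sigma^2\langle G,RG\rangle. \tag{7}$$
We need three estimates for $R$.

First, (6) and Lemma 2 with $s=2$ give $\|\mu\|\le c\ell$. Since $\operatorname{tr}H=0$, it follows that
$$\operatorname{tr}R\ge-c\ell^2. \tag{8}$$

Second, let $T$ be a symmetric operator on $\mathbb R^m\otimes\mathbb R^m$. Applying (4) in $x$ and then in $y$ yields
$$\big\|\langle T,(xx^T-I)\otimes(yy^T-I)\rangle\big\|_{L_\ell}\le16\big\|\langle x\otimes y,T(x'\otimes y')\rangle\big\|_{L_\ell},$$
where $x',y'$ are independent copies of $x,y$. The four-linear form on the right has injective norm at most $\|T\|$. By (6), Lemma 2 and the bound on $\mu$,
$$|\langle T,R\rangle|\le c\big(\ell^{3/2}\|T\|_F+\ell^2\|T\|\big). \tag{9}$$

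Third, let $\|Z\|_F=1$. The variance of $x^TZy$ under the density $\alpha$ is nonnegative. Together with (6) and (3), this gives
$$\langle Z,RZ\rangle\ge-\mathbb E[\alpha\|Z^Tx\|^2]-\mathbb E[\alpha\|Zy\|^2]\ge-c'\ell$$
for an absolute constant $c'>0$.

Put $t=1/(4c'\ell)$, and let $z_i\ge-\frac12$ be the eigenvalues of $2tR$. Let $T$ have the same eigenvectors as $R$, with eigenvalues $\min\{z_i,1\}$. Set
$$S=\sum_iz_i\min\{z_i,1\}=2t\langle T,R\rangle.$$
Since $\|T\|\le1$ and $\|T\|_F^2\le S$, inequality (9) gives $S\le c(\sqrt{\ell S}+\ell)$. Thus $S\le c\ell$.

For $z\ge-\frac12$ we have $z-\log(1+z)\le z\min\{z,1\}$. Taking the expectation over $G$ and using (8), we obtain
$$\log\mathbb E_Ge^{-t\langle G,RG\rangle}=-\frac12\sum_i\log(1+z_i)\le\frac S2-t\operatorname{tr}R\le c\ell .$$
By Markov's inequality, $\langle G,RG\rangle\ge-c\ell(\ell+p)$ with probability at least $1-e^{-p}$. The lemma follows from (7) if $c_0$ is large enough. ∎

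## 3 Error bounds for models of the largest eigenvalue

Throughout this section, $d<n$ and $0<\varepsilon\le g/4$. After a shift and an orthogonal change of basis, we may assume that
$$X=-\Gamma,\qquad\Gamma=\mathrm{Diag}(0,\dots,0,g_1,\dots,g_{n-d}).$$

### 3.1 Lower bounds

We first bound the size of any approximation of the spectral norm ball.

**Proposition 1.** *There is an absolute constant $c_1\ge1$ such that, if $N\ge2$ and $P$ is a $(k,K)$-representable set with $\mathcal B_N\subseteq P\subseteq\kappa\mathcal B_N$, then $N\le c_1\kappa^2\Phi(N,k,K)$.*

*Proof.* Put $m=\lfloor N/2\rfloor$. By enlarging $c_1$, we may assume that $m\ge6$. Intersect $P$ with the space of matrices $\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$, where $Z\in\mathbb R^{m\times m}$, padded with zeros if $N$ is odd. By Lemma 1,
$$\kappa m-x^TZy=\sum_{j=0}^K\langle A_j(x,y),B_j(Z)\rangle$$
for all sign vectors $x,y$ and all $\|Z\|\le1$. After compressing to the range of $\mathbb EA_j$ and applying a congruence, we may assume that $\mathbb EA_j=I$.

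Let $\tau=1/(176m^3)$. Let $\Omega$ be the event that $\operatorname{tr}A_j\le k(K+1)/\tau$ for all $j$. Its complement has probability at most $\tau$. The matrices $A_j'=\mathbf 1_\Omega A_j+I$ satisfy $I\preceq\mathbb EA_j'\preceq2I$ and
$$\sum_j\langle A_j'(x,y),B_j(Z)\rangle=\mathbf 1_\Omega(\kappa m-x^TZy)+\kappa m. \tag{10}$$

For each $j$, choose a $\tau$-net of the unit sphere of the $j$th block with at most $(3/\tau)^k$ points. For each point $v$ of the net, apply Lemma 3 to the density proportional to $v^TA_j'v$, with
$$\ell=\log\big(1+k(K+1)/\tau\big),\qquad p=\log\big(4(K+1)(3/\tau)^k\big).$$
These choices give $1\le\sigma^{-2}\le c\,\Phi(N,k,K)$. With probability at least $3/4$, the matrices $F_j=\mathbb E[W_GA_j']$ satisfy $v^TF_jv\ge\frac12$ at every net point.

Moreover, $\|G\|>3\sqrt m$ has probability at most $e^{-m/2}$ by [6, Theorem II.13]. By Chebyshev's inequality, $\|G\|_F^2<m^2/2$ has probability at most $8/m^2$. We can therefore fix a matrix $G$ that satisfies all the net inequalities together with
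$$\|G\|\le3\sqrt m,\qquad\|G\|_F^2\ge m^2/2.$$
For this matrix, $|W_G|\le22m^3$, and hence $\|F_j\|\le44m^3$. For every unit vector $v$, we get $v^TF_jv\ge\frac12-88m^3\tau=0$. Thus $F_j\succeq0$.

Take $Z=G/(3\sqrt m)$ in (10), multiply by $W_G$, and take expectations. By (5),
$$0\le\sum_j\langle F_j,B_j(Z)\rangle\le2\kappa m-\frac{\sigma\|G\|_F^2}{3\sqrt m}+22m^3\tau\cdot2\kappa m\le\frac94\kappa m-\frac{\sigma m^{3/2}}6.$$
Hence $m\le c\kappa^2\sigma^{-2}$, which proves the proposition. ∎

Put $c_2=150c_1$. We now prove the main lower bound.

**Theorem 1.** *Let $0<\eta<1$ and $1\le N\le n-d$. If*
$$\frac{N\varepsilon^2}{g_N^2}\ge\frac{c_2}{\eta^3}\,\Phi(n,k,K), \tag{11}$$
*then*
$$e(k,K)\ge(1-\eta)\frac{\varepsilon^3}{4(g_N+\varepsilon)^2}.$$

*Proof.* Let $f$ be a $(k,K)$-model whose error is less than $\delta$. We bound $\delta$ from below in four steps.

*Step 1: a subspace with nearly equal gaps.* Put $\theta=1+\eta/2$. Divide $g_1,\dots,g_N$ among the intervals $(g_N\theta^{-i-1},g_N\theta^{-i}]$, $i\ge0$. Since $\sum_i\theta^{-2i}<3/\eta$, some interval $(\gamma/\theta,\gamma]$ contains $N'$ of them, where
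$$\frac{N'}{\gamma^2}\ge\frac\eta3\cdot\frac N{g_N^2},\qquad4\varepsilon\le\gamma\le g_N. \tag{12}$$
Let $V$ be the span of the corresponding eigenvectors.

*Step 2: a large matrix on which the model is small.* Consider the symmetric matrices $C$ supported on $V$. Let $P$ consist of those for which (2) has a feasible point with $t\le\delta$ both at $\Delta=C$ and at $\Delta=-C$. This set is convex, symmetric and $(k,2K+2)$-representable. It contains every $C$ with $\|C\|\le\varepsilon$, because $\lambda_1(X\pm C)=0$ for such $C$.

Put $\kappa=2\gamma/(\eta\varepsilon)\ge8$. By (11) and (12),
$$\frac{N'}{\kappa^2}\ge\frac{c_2}{12}\Phi(n,k,K)>9c_1\Phi(n,k,K)\ge c_1\Phi(N',k,2K+2).$$
In particular $N'\ge2$. Proposition 1, applied to $P/\varepsilon$, shows that $P$ contains a matrix of norm greater than $\kappa\varepsilon$. After scaling it and changing its sign if necessary, we obtain a matrix $C$ and a unit vector $v\in V$ with
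$$f(C)\le\delta,\qquad\|C\|=\kappa\varepsilon,\qquad Cv=\kappa\varepsilon v.$$

*Step 3: convexity.* Let $u$ be a unit vector with $Xu=0$. Put $b=\varepsilon/\sqrt2$ and $s=1/\kappa$, and define
$$\Delta_0=b(uv^T+vu^T)-\frac\varepsilon2vv^T,\qquad\Delta_1=(1-s)\Delta_0+sC.$$
Both $\Delta_0$ and $\Delta_0+\varepsilon vv^T$ have norm $\varepsilon$. The plane spanned by $u,v$ is invariant under $\Delta_1$. On this plane,
$$\Delta_1=(1-s)(\Delta_0+\varepsilon vv^T)+s\varepsilon vv^T,$$
and on its orthogonal complement, $\Delta_1=sC$. Hence $\|\Delta_1\|\le\varepsilon$.

Write $\lambda=\lambda_1(X+\Delta_0)$. The model is convex and is accurate at $\Delta_0$ and $\Delta_1$. Therefore
$$\lambda_1(X+\Delta_1)\le f(\Delta_1)+\delta\le(1-s)(\lambda+\delta)+s\delta+\delta=(1-s)\lambda+2\delta. \tag{13}$$

*Step 4: a test vector.* The compression of $X+\Delta_0$ to the plane spanned by $u,v$ has negative determinant, so $\lambda>0$. The matrix $X+\Delta_0$ is negative definite on $V$, and it is negative semidefinite on the invariant subspace orthogonal to $u$ and $V$. Thus $\lambda$ has an eigenvector $w=u+y$ with $y\in V$.

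With $\beta=v^Ty$, the eigenvalue equation reads
$$\lambda=b\beta,\qquad\Big(\lambda I+\Gamma+\frac\varepsilon2vv^T\Big)y=bv.$$
It gives $\beta\le b/g$, and hence $\lambda\le\varepsilon/8$. The inequality $v^TT^{-1}v\ge1/(v^TTv)$ for $T\succ0$ then gives
$$\beta\ge\frac b{\gamma+5\varepsilon/8}. \tag{14}$$

The vector $y$ is a multiple of $(\lambda+\gamma)(\lambda I+\Gamma)^{-1}v$. On $V$, the matrix $(\lambda+\gamma)(\lambda I+\Gamma)^{-1}$ lies between $I$ and $\theta I$. Consequently, $\|y-\beta v\|\le\eta\beta/2$. Since $v$ is an eigenvector of $C$ and $s\gamma=\eta\varepsilon/2$, we get
$$s\,w^T(X+C)w\ge\varepsilon\beta^2\Big(1-\frac{\eta^2}4\Big)-\frac{\eta\varepsilon}2\beta^2\Big(1+\frac{\eta^2}4\Big)\ge(1-\eta)\varepsilon\beta^2.$$
Also, $\|w\|^2\le1+2\beta^2$. Evaluating the Rayleigh quotient of
$$X+\Delta_1=(1-s)(X+\Delta_0)+s(X+C)$$
at $w$, and using (13) and (14), we obtain
$$2\delta\ge\frac{(1-\eta)\varepsilon}{\beta^{-2}+2}\ge\frac{(1-\eta)\varepsilon^3}{2\big[(\gamma+5\varepsilon/8)^2+\varepsilon^2\big]}\ge\frac{(1-\eta)\varepsilon^3}{2(\gamma+\varepsilon)^2}.$$
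The last inequality uses $\gamma\ge4\varepsilon$. Since $\gamma\le g_N$, the theorem follows. ∎

If the blocks are much smaller than the multiplicity, then even first-order accuracy is lost.

**Corollary 1.** *If $d\ge c_2\Phi(n,k,K)$, then $e(k,K)\ge\varepsilon/4$.*

*Proof.* Suppose that a model has error less than $\varepsilon/4$. Define $P$ as in Step 2, with the range of $U$ in place of $V$ and $\varepsilon/2$ in place of $\delta$. Then $P$ contains $(\varepsilon/4)\mathcal B_d$.

If $\|C\|=\varepsilon$, then one of $\lambda_1(X\pm C)$ equals $\varepsilon$, so $C\notin P$. By convexity, $P\subseteq\varepsilon\mathcal B_d$. Proposition 1 with $\kappa=4$ gives $d\le144c_1\Phi(n,k,K)$, a contradiction. ∎

### 3.2 A model that attains the constant 1/4

The next model uses only $\Delta U$, as does the approximation in (1). It replaces $\Delta+\varepsilon I$ by the smallest positive semidefinite matrix with the same first $d$ columns, as in the method of intermediate problems [22].

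**Theorem 2.** *For every $X$ with $d<n$ and every $0<\varepsilon\le g/4$,*
$$e(d+1,n+1)\le\frac{\varepsilon^3}{4(g-2\varepsilon)^2}.$$

*Proof.* Put $D=\Delta+\varepsilon I$, $Y=DU$ and $A=U^TDU$. Let $y_i^T$ be the $i$th row of $Y$. Define $f_0(\Delta)$ as the infimum of all $t$ for which there are $S_1,\dots,S_n\in\mathcal S^d$ with
$$\begin{pmatrix}S_i&y_i\\y_i^T&t+\varepsilon+\Gamma_{ii}\end{pmatrix}\succeq0\quad(i=1,\dots,n),\qquad A-\sum_{i=1}^nS_i\succeq0. \tag{15}$$
This is a $(d+1,n+1)$-model.

Let $\|\Delta\|\le\varepsilon$, so that $D\succeq0$, and put $\widehat D=YA^\dagger Y^T$. The system (15) forces $t+\varepsilon\ge0$. For $t+\varepsilon>0$, Schur complements show that it is feasible exactly when
$$\begin{pmatrix}A&Y^T\\Y&(t+\varepsilon)I+\Gamma\end{pmatrix}\succeq0,$$
that is, when $(t+\varepsilon)I+\Gamma\succeq\widehat D$. Since $\lambda_1(X+\widehat D)\ge0$, we conclude that $f_0(\Delta)=\lambda_1(X+\widehat D)-\varepsilon$.

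Let $\lambda=\lambda_1(X+\Delta)\ge-\varepsilon$, and let $w$ be a corresponding unit eigenvector. Since $\widehat D\preceq D$,
$$0\le\lambda-f_0(\Delta)\le w^T(D-\widehat D)w=\min_{z\in\mathbb R^d}(w-Uz)^TD(w-Uz). \tag{16}$$
Write $w=\alpha u+\beta v$, where $u$ is a unit vector in the range of $U$ and $v$ is a unit vector orthogonal to that range. Let $\begin{pmatrix}a&b\\b&a'\end{pmatrix}$ be the compression of $\Delta$ to $u,v$.

The eigenvalue equation gives $(\lambda+v^T\Gamma v-a')\beta=b\alpha$. Hence
$$|\beta|\le\frac{|b|}{g-2\varepsilon}.$$
If $b=0$, then $\beta=0$ and the right side of (16) vanishes. Otherwise, the norm bound on the compression gives $|a|<\varepsilon$ and $a'\le\varepsilon-b^2/(\varepsilon-a)$. Restricting $Uz$ to multiples of $u$ in (16), we obtain
$$\lambda-f_0(\Delta)\le\beta^2\Big(a'+\varepsilon-\frac{b^2}{a+\varepsilon}\Big)\le\frac{2\varepsilon b^2}{(g-2\varepsilon)^2}\Big(1-\frac{b^2}{\varepsilon^2}\Big)\le\frac{\varepsilon^3}{2(g-2\varepsilon)^2}.$$
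Adding half of the last expression to $f_0$ gives the required model. ∎

Letting $\eta$ tend to zero slowly in Theorem 1, we obtain the sharp constant.

**Corollary 2.** *Consider a sequence of matrices and parameters such that $k\ge d+1$, $K\ge n+1$ and*
$$\frac\varepsilon g\to0,\qquad\frac{g_N}g\to1,\qquad\frac{N\varepsilon^2}{g^2\,\Phi(n,k,K)}\to\infty.$$
*Then $e(k,K)=(\frac14+o(1))\,\varepsilon^3/g^2$.*

**Remark 1.** The approximation in (1) does not attain this constant. On the coordinates with gaps $0$ and $g$, take
$$\Delta=\varepsilon\begin{pmatrix}-\cos\vartheta&\sin\vartheta\\\sin\vartheta&\cos\vartheta\end{pmatrix}.$$
The error of that approximation is then $2\cos\vartheta\sin^2\vartheta\,\varepsilon^3/g^2+O(\varepsilon^4/g^3)$. The coefficient reaches $4/(3\sqrt3)\approx0.77$.

**Remark 2.** Our proofs do not use the results of [16]. Proposition 2 of that paper, from which (1) is derived there, is incorrect as stated. If $X=\mathrm{Diag}(0,-1)$ and every entry of $\Delta$ equals $\varepsilon/2$, its left side is of order $\varepsilon^2$.

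The bound (1) is nevertheless true. Write $\Delta=\begin{pmatrix}A&B^T\\B&C\end{pmatrix}$, $\varepsilon=\|\Delta\|$ and $\Gamma_0=\mathrm{Diag}(g_1,\dots,g_{n-d})$. By a Schur complement, $\lambda=\lambda_1(X+\Delta)$ is the largest eigenvalue of $A+B^T(\lambda I+\Gamma_0-C)^{-1}B$. This matrix is within $2\varepsilon^3/(g(g-2\varepsilon))$ of $A+B^T\Gamma_0^{-1}B$.

### 3.3 Larger blocks and arbitrary spectra

Put
$$\rho_N=\varepsilon^2\sum_{j=1}^Ng_j^{-2},$$
so that $\rho_0=0$ and $\rho_{n-d}=\varepsilon^2\|Q\|_F^2$. We adopt the convention $g_{n-d+1}=\infty$ and label the last $n-d$ coordinates by $1,\dots,n-d$.

Fix $1\le N\le n-d$ and let $s=\lceil36\rho_N\rceil$. Split the labels $1,\dots,N$ into consecutive groups $I_1,I_2,\dots$ of size $s$, where the last group may be smaller. Let $\Pi$ be the projection onto the coordinates with labels greater than $N$, and put $\Delta'=\Delta-\Pi\Delta\Pi$.

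Let $\mathcal K$ be the cone of sums of positive semidefinite matrices, each supported on the first $d$ coordinates, one group, and one further coordinate. There are at most $n^2$ such supports, and each has size at most $d+s+1$.

**Proposition 2.** *If $\|\Delta\|\le\varepsilon$ and $M=tI+\Gamma-\Delta'$ is positive semidefinite, then $M\in\mathcal K$.*

*Proof.* Write $M=\begin{pmatrix}M_0&B^T\\B&M_1\end{pmatrix}$ with $M_0\in\mathcal S^d$. Since $M_0\succeq0$, we have $t\ge-\varepsilon$. Let $C$ be the lower right block of $\Delta$, and let $\Gamma_0=\mathrm{Diag}(g_1,\dots,g_{n-d})$.

Let $P_i$ be the projection onto $I_i$, and let $P_{>i}$ be the projection onto all labels after $I_i$. With $E_i=P_iCP_{>i}$,
$$M_1=tI+\Gamma_0-\sum_i(P_iCP_i+E_i+E_i^T).$$
Let $h_i$ be the smallest gap in $I_i$, and put $p_i=4\varepsilon^2/h_i^2$. For $i\ge2$, each of the $s$ gaps in $I_{i-1}$ is at most $h_i$. Hence
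$$\sum_{i\ge2}\frac{\varepsilon^2}{h_i^2}\le\frac{\rho_N}s\le\frac1{36},\qquad\sum_ip_i\le\frac14+\frac19=\frac{13}{36}. \tag{17}$$

For each label $j$ after $I_i$, let $e_j$ be the coordinate vector and define
$$w_{ij}=\sqrt{p_ig_j}\,e_j-\frac{P_iCe_j}{\sqrt{p_ig_j}}.$$
This vector is supported on $I_i\cup\{j\}$. Expanding the products gives
$$R:=M_1-\sum_{i,j}w_{ij}w_{ij}^T=tI+\Gamma_0-\sum_i\Big(p_i\Gamma_0P_{>i}+P_iCP_i+\frac1{p_i}E_i\Gamma_0^{-1}E_i^T\Big).$$
Thus $R$ is block diagonal, with one block for each group and one scalar for each label greater than $N$.

Since $\|E_i\Gamma_0^{-1}E_i^T\|\le\varepsilon^2/h_i$, the smallest eigenvalue of the block on $I_i$ is at least
$$\Big(1-\sum_{i'<i}p_{i'}\Big)h_i-2\varepsilon-\frac{h_i}4.$$
For $i=1$, this is at least $h_1/4$. For $i\ge2$, (17) gives $\varepsilon\le h_i/6$, and the expression is at least $h_i/18$. Each scalar block is at least $\frac{23}{36}g_j-\varepsilon>0$.

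It follows that $M_1\succ0$ and that $M_1=\sum_lR_l$, where each $R_l\succeq0$ is supported on one group and one further label. With $J=M_1^{-1}B$, we have
$$M=\begin{pmatrix}M_0-B^TM_1^{-1}B&0\\0&0\end{pmatrix}+\sum_l\begin{pmatrix}J^T\\I\end{pmatrix}R_l\begin{pmatrix}J&I\end{pmatrix}. \tag{18}$$
Every term is positive semidefinite and has an allowed support. ∎

**Theorem 3.** *For every $1\le N\le n-d$,*
$$e\big(d+1+\lceil36\rho_N\rceil,\ n^2\big)\le\frac{\varepsilon^3}{(g_{N+1}-2\varepsilon)^2}.$$
*In particular, some model with at most $n^2$ blocks of order at most $d+1+\lceil36\varepsilon^2\|Q\|_F^2\rceil$ is exact for all $\|\Delta\|\le\varepsilon$.*

*Proof.* The function $f(\Delta)=\inf\{t:tI+\Gamma-\Delta'\in\mathcal K\}$ is a model of the stated size. By Proposition 2, it equals $\lambda_1(X+\Delta')$ when $\|\Delta\|\le\varepsilon$. If $N=n-d$, then $\Delta'=\Delta$ and the model is exact.

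Otherwise, let $\lambda,\lambda'\ge-\varepsilon$ be the largest eigenvalues of $X+\Delta$ and $X+\Delta'$, with unit eigenvectors $w,w'$. The eigenvalue equations give
$$(\lambda I+\Gamma-\Pi\Delta\Pi)\Pi w=\Pi\Delta(I-\Pi)w,\qquad(\lambda'I+\Gamma)\Pi w'=\Pi\Delta(I-\Pi)w'.$$
Hence $\|\Pi w\|$ and $\|\Pi w'\|$ are at most $\varepsilon/(g_{N+1}-2\varepsilon)$. Using each eigenvector as a test vector for the other matrix, we obtain
$$|\lambda-\lambda'|\le\varepsilon\max\{\|\Pi w\|^2,\|\Pi w'\|^2\},$$
which proves the bound. ∎

**Remark 3.** If $\varepsilon(1+\sqrt{n-d})<g$, then blocks of order $d+1$ already give an exact model. Indeed, with $N=n-d$ the matrix $M_1$ is strictly diagonally dominant. It is therefore a nonnegative combination of the fixed matrices $e_je_j^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$, and (18) applies.

For $X=\mathrm{Diag}(1,0,\dots,0)$, second-order cone programs of polynomial size are thus exact when $\varepsilon<1/(1+\sqrt n)$. By Theorem 1, their error is at least of order $\varepsilon^3$ once $\varepsilon$ exceeds a sufficiently large multiple of $(\log n)/\sqrt n$.

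We can now match the two bounds for every spectrum. For $s\ge0$, let $N(s)$ be the largest $N\in\{0,\dots,n-d\}$ with $\rho_N\le s$, and put
$$\mathcal E(s)=\frac{\varepsilon^3}{g_{N(s)+1}^2}.$$

**Corollary 3.** *There is an absolute constant $c_3$ such that, for every $X$ with $d<n$, every $0<\varepsilon\le g/4$ and every $d+1\le k\le n$,*
$$\frac1{13}\,\mathcal E\big(c_3k\log^3n\big)\le e(k,n^2)\le4\,\mathcal E\Big(\frac{k-d-1}{36}\Big).$$

*Proof.* For the upper bound, take $N=N((k-d-1)/36)$. Use Theorem 3 if $N\ge1$ and Theorem 2 if $N=0$.

For the lower bound, take $c_3=480c_2$ and $s=c_3k\log^3n$. We may assume that $N=N(s)+1\le n-d$, since otherwise $\mathcal E(s)=0$. Then
$$s<\rho_N\le3\log n\cdot\max_{j\le N}\frac{j\varepsilon^2}{g_j^2}.$$
Because $\Phi(n,k,n^2)\le20k\log^2n$, some $j\le N$ satisfies (11) with $\eta=\frac12$. Theorem 1 gives
$$e(k,n^2)\ge\frac{\varepsilon^3}{8(g_j+\varepsilon)^2}\ge\frac{\varepsilon^3}{13g_N^2}.\qquad∎$$

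When $k\ge2d+2$, the two arguments of $\mathcal E$ differ by a factor $O(\log^3n)$. We do not know whether this factor can be removed.

As an example, let $g_j=gj^a$ with $0<a<\frac12$ and $2d+2\le k\le n$. As long as $N(c_3k\log^3n)<n-d$, Corollary 3 shows that $e(k,n^2)$ equals
$$\frac{\varepsilon^3}{g^2}\Big(\frac{\varepsilon^2}{kg^2}\Big)^{2a/(1-2a)}$$
up to a constant and a power of $\log n$, both depending only on $a$. The optimal order in $\varepsilon$ is then $(3-2a)/(1-2a)$, which need not be an integer.

## 4 Error bounds for models of the largest singular value

Let $Z\in\mathbb R^{p\times q}$ and $\nu=\min\{p,q\}$. Suppose that $\sigma_1(Z)$ has multiplicity $d<\nu$. In this section, put $g_j=\sigma_1(Z)-\sigma_{d+j}(Z)$ and $g=g_1$, and let $0<\varepsilon\le g/4$.

Let $e_Z(k,K)$ be the infimum, over all $(k,K)$-models, of the largest error in approximating $\sigma_1(Z+E)-\sigma_1(Z)$ on the ball $\|E\|\le\varepsilon$.

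**Theorem 4.** *The following statements hold.*

*(i) If $0<\eta<1$, $1\le N\le\nu-d$ and $N\varepsilon^2/g_N^2\ge c_2\eta^{-3}\Phi(\nu,k,K)$, then*
$$e_Z(k,K)\ge(1-\eta)\frac{\varepsilon^3}{4(g_N+\varepsilon)^2}.$$

*(ii) We have*
$$e_Z(d+1,p+q+1)\le\frac{\varepsilon^3}{4(g-2\varepsilon)^2}.$$

*(iii) We have $e_Z(k,(p+q)^2)=0$ whenever*
$$k\ge d+1+\Big\lceil36\varepsilon^2\Big(\sum_{j=1}^{\nu-d}\frac1{g_j^2}+\frac{\max\{p,q\}}{\sigma_1(Z)^2}\Big)\Big\rceil.$$

*In particular, Corollary 2 holds for $e_Z$ with $n=p+q$.*

*Proof.* Let $Z=G\Sigma H^T$ be a singular value decomposition with $\Sigma\in\mathcal S^\nu$. Restrict a model to the perturbations $E=G\Delta H^T$ with $\Delta\in\mathcal S^\nu$. For $\|\Delta\|\le\varepsilon$, the smallest eigenvalue of $\Sigma+\Delta$ is at least $-\varepsilon$, and the largest is at least $\sigma_1(Z)-\varepsilon\ge3\varepsilon$. Hence $\sigma_1(Z+E)=\lambda_1(\Sigma+\Delta)$, and (i) follows from Theorem 1.

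For (ii) and (iii), put
$$X=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad\Delta=\begin{pmatrix}0&E\\E^T&0\end{pmatrix}.$$
Then $\|\Delta\|=\|E\|$ and $\lambda_1(X+\Delta)=\sigma_1(Z+E)$. The largest eigenvalue of $X$ has multiplicity $d$. Its gaps are $g_1,\dots,g_{\nu-d}$, followed by $\max\{p,q\}$ gaps that are at least $\sigma_1(Z)$. Theorems 2 and 3 now give (ii) and (iii). ∎
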